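# Bi-metric Hashing: Nearest Neighbor Search under an Unknown Norm in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bi-metric framework of Xu, Silwal and Indyk, a nearest neighbor index is built from a cheap proxy metric $d$ and searched under an expensive metric $D$ with $d\le D\le Cd$. Their bounds are exponential in the doubling dimension, and they ask whether hashing can be used instead. We show that it can when $d$ is Euclidean and $D$ is a norm, revealed at query time through a subgradient oracle.

For constants $C\ge3$ and $\varepsilon\le1/2$, and any $n$ points in any dimension, one index returns $(1+\varepsilon)$-approximate nearest neighbors under every such norm. The number of oracle calls is polynomial in $\mathrm{OPT}$, the number that an algorithm tailored to the instance needs to reach a smaller constant error on the hardest subset of the data. It has no other dependence on $n$ or the dimension. When $\mathrm{OPT}=n^{o(1)}$, the space exponent $1+\rho_u$ and the query exponent $\rho_q$ come arbitrarily close to the curve
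$$\sqrt{(C^2-1+\varepsilon^2)\rho_q}+\varepsilon\sqrt{\rho_u}=\sqrt{C^2-1}.$$
We prove that this curve is optimal for list-of-points data structures, that the degree of the polynomial must grow with $1/\varepsilon$, and that under randomized SETH there is no analogous result for an $\ell_1$ proxy.

## 1 Introduction

A nearest neighbor index stores a set $P$ of $n$ points so that the point closest to a query $q$ can be found quickly. The distance is usually fixed before the index is built. In retrieval systems, however, the distance that matters is often computed by a model that is costly to run and that changes over time.

Xu, Silwal and Indyk [16] formalized this situation as the *bi-metric* framework. The index is built from a proxy metric $d$, and answers are judged by a ground-truth metric $D$ satisfying
$$d(x,y)\le D(x,y)\le C\cdot d(x,y).\tag{1}$$
Re-ranking a fixed number of proxy neighbors guarantees only a $C$-approximation. In contrast, [16] shows that DiskANN and Cover Tree reach $1+\varepsilon$ with $(C/\varepsilon)^{O(\lambda_d)}$ calls to $D$, up to logarithmic factors, where $\lambda_d$ is the doubling dimension of the data.

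This leaves two issues:

1. The bound is no better than a linear scan once $\lambda_d$ is of order $\log n$. For a single metric this regime is handled by locality sensitive hashing, and [16] asks whether hashing has any bi-metric version.
2. Some high-dimensional instances require $\Omega(n)$ calls (Proposition 4.4). A high-dimensional theory must therefore determine which instances are easy, and solve them with an index that has never seen $D$.

**Our results.** We address both issues when $d$ is the Euclidean distance on $\mathbb R^m$ and $D$ is a norm. A call to $D$ returns a subgradient at a point of our choice. This is stronger access than in [16], and some strengthening is necessary (Proposition 4.4).

Our benchmark $\mathrm{OPT}_\eta$ is the number of calls needed to find a $(1+\eta)$-approximate nearest neighbor in the hardest subset of $P$. The competing algorithm has unlimited time and may be designed for the instance at hand. Section 2 gives the definitions.

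**Theorem 1.1** (Summary, see Theorem 3.3 and Lemma 3.8). *Fix $C\ge3$, $\varepsilon\in(0,1/2]$, $\rho_q\in(0,1)$ and $\rho_u>0$ that satisfy*
$$\sqrt{(C^2-1+\varepsilon^2)\rho_q}+\varepsilon\sqrt{\rho_u}\ \ge\ \sqrt{C^2-1}\tag{2}$$
*with strict inequality. There are a constant $\eta>0$ and a data structure for any $n$ points in $\mathbb R^m$ of aspect ratio $\Delta$, with the following properties:*

1. *It is built in expected polynomial time without access to $D$.*
2. *Its expected space is $O(mn^{1+\rho_u}\log(2\Delta))$.*
3. *For every query and every norm $D$ satisfying (1), with probability $0.9$ it returns a $(1+\varepsilon)$-approximate nearest neighbor under $D$, using $(2+\mathrm{OPT}_\eta)^{O(1)}$ calls and $mn^{\rho_q}(2+\mathrm{OPT}_\eta)^{O(1)}$ time.*

Thus whenever $\mathrm{OPT}_\eta=n^{o(1)}$, one fixed index achieves $n^{o(1)}$ calls and sublinear time together. With almost linear space, the query exponent approaches $1-\varepsilon^2/(C^2-1+\varepsilon^2)$. With space about $n^{1+(C^2-1)/\varepsilon^2}$, it approaches zero.

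For example, let $D$ be $d+N$, $\sqrt{d^2+N^2}$ or $\max\{d,N\}$, where the calls go to an unknown seminorm $N$. Suppose that $N$ has rank $o(\log n)$, or is a maximum of $n^{o(1)}$ linear forms. Then we use $n^{o(1)}$ calls on *every* dataset (Lemma 3.9). The complexity of the correction takes the place of the dimension of the data.

Section 4 proves three lower bounds.

- The curve (2) cannot be improved in the list-of-points model of [3], even for rank-one corrections.
- The degree of the polynomial in $\mathrm{OPT}_\eta$ must be $\Omega(1/\varepsilon)$.
- Under randomized SETH, an $\ell_1$ proxy does not allow any constant factor below $C$ with polynomial preprocessing and strongly sublinear query time. So a good hash family for the proxy is not enough by itself.

Our degree is $O(C^2/\eta^2)$, and we leave its exact order open. The results are asymptotic, and the hidden constants are large.

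### 1.1 Related Work

**Hashing for similarity search.** Locality sensitive hashing gives sublinear query time in every dimension [8]. Data-dependent hashing [4] and its space–time trade-off [3] alternate between removing dense clusters and applying Gaussian filters. Our tree takes both steps from these papers, including the van der Corput argument for finding clusters. The query procedure and its analysis differ, because the target is no longer a Euclidean near neighbor.

**Distances chosen at query time.** Hashing schemes are known for weighted Euclidean distances [13] and for ellipsoid queries [11]. High-dimensional halfspace queries are studied in [7]. In these papers the query distance belongs to a parametric family and is given explicitly. The bounds of [16] cover arbitrary metrics and use only distance values, but they need low doubling dimension.

**Instance-sensitive oracle bounds.** The work closest to our bound on calls is by Har-Peled, Jones and Rahul [9]. They classify a point set against a convex body given by a separation oracle. In the plane they come within a factor $O(\log^2n)$ of the instance optimum.

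Our outer loop is Kelley's cutting-plane method [12], with extra calls at averages of earlier iterates. Its analysis uses Maurey's sampling argument [14]. It also uses the fact, which goes back to James's work on super-reflexivity [10], that a long bounded sequence in Hilbert space has a prefix and a complementary suffix whose convex hulls are close.

## 2 Preliminaries

**Problem formulation:** We are given $n$ points $P\subset\mathbb R^m$. The proxy is the Euclidean distance $d(x,y)=\|x-y\|$. A query consists of a point $q$ and oracle access to $D$, both fixed independently of the randomness of the index. A point $p\in P$ is a $c$-approximate nearest neighbor if $D(q,p)\le c\min_{p'\in P}D(q,p')$.

We count arithmetic operations on reals and allow Gaussian sampling. Hidden constants may depend on fixed parameters such as $C$ and $\varepsilon$, but never on $P$, $m$, $q$ or $D$. The aspect ratio $\Delta$ is the diameter of $P$ divided by its smallest distance.

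**Assumptions about metrics:** We describe a norm by its linear lower bounds. These may use the proxy distance as an extra feature.

**Definition 2.1** (Model). A *cut* is a pair $h=(a,b)\in\mathbb R^m\times[0,\infty)$ with $\|a\|+b\le C$. We view it as the linear function $h(y,t)=\langle a,y\rangle+bt$. Its *mirror* is $(-a,b)$. A *model* is a compact set $\mathcal H$ of cuts that contains $h_0=(0,1)$ and is closed under mirrors.

For a set $H$ of cuts, write
$$\hat p=(p-q,\|p-q\|),\qquad D_H(p)=\max_{h\in H}h(\hat p).$$
The ground truth is $D(q,p)=D_{\mathcal H}(p)$. An *oracle* is any function that maps each $x\in\mathbb R^{m+1}$ to a cut of $\mathcal H$ maximizing $h(x)$. One evaluation of the oracle is a *call*.

Every model defines a norm satisfying (1). Conversely, every such norm has a model, consisting of $h_0$ and the cuts $(a,0)$ with $a$ in the dual unit ball. A call then amounts to computing one subgradient.

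The extra feature lets us express corrections to the proxy. If $N(y)=\max_{a\in A}|\langle a,y\rangle|$, then $d+N$ has the model $\{(\mu a,1):a\in A,\ |\mu|\le1\}$. Likewise, $\sqrt{d^2+N^2}$ has the cuts $(\mu a,\sqrt{1-\mu^2})$. In both cases a call amounts to finding one maximizing $a\in A$.

**Definition 2.2** (Benchmark). Fix $P$, $q$, $\mathcal H$ and its oracle. A randomized algorithm is *$\eta$-valid* for $S\subseteq P$ if, for every model $\mathcal H'\subseteq\mathcal H$ and every oracle for $\mathcal H'$, it returns a $(1+\eta)$-approximate nearest neighbor in $S$ under $D_{\mathcal H'}$ with probability at least $2/3$. Set
$$\mathrm{OPT}_\eta=\max_{\emptyset\ne S\subseteq P}\ \inf_{\mathcal A\ \eta\text{-valid for }S}\ \mathbb E[\text{calls of }\mathcal A\text{ to the given oracle}].$$

An algorithm that is correct for all models is in particular valid. The maximum over subsets cannot be dropped (Proposition 4.4). We work with the following combinatorial substitute for $\mathrm{OPT}_\eta$.

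**Definition 2.3** (Certificate number). Let $\kappa_\eta$ be the least $\kappa\ge1$ with the following property. For every nonempty $S\subseteq P$, some single cut $h\in\mathcal H$ satisfies
$$h(\hat p)\ge\frac{1}{1+\eta}\min_{p'\in S}D(q,p')$$
for at least $|S|/\kappa$ points $p\in S$.

## 3 Theoretical analysis

The query algorithm keeps the set $H$ of cuts it has seen, and uses $D_H$ as an improving lower bound on $D$. In each round, the index approximately minimizes $D_H$ without any calls. If the lower bound is nearly tight at the point found, the algorithm stops. Otherwise it asks for more cuts.

Two things must be shown. First, the index must minimize $D_H$ although it was built before $H$ was known. In a set without dense clusters, almost all points look alike in any small collection of directions. So either a random point is about as good as the target, or the target stands out in one of these directions and a filter can isolate it.

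Second, the number of rounds must be small. A cut obtained at a data point may say nothing about other points, so we also call the oracle at averages. We show that any one cut of $\mathcal H$, including one that the oracle never returns, can then account for only constantly many failed rounds.

The pseudocode is in Appendix A, and the hashing tree is analyzed in Appendix B.

### 3.1 Bi-metric hashing

#### 3.1.1 Preliminaries for hashing

We use two known results to confine the search to a ball of the right scale. In both, $\delta\in(0,1)$ is an arbitrary constant and preprocessing takes polynomial time.

**Theorem 3.1** ([8]). *There are a constant $c_0$ and a data structure with space $O(mn^{1+\delta})$ and query time $O(mn^\delta)$ that returns a $c_0$-approximate Euclidean nearest neighbor with probability at least $1-1/(200n)$.*

**Theorem 3.2** ([5]). *For every $t>0$ there is a family of subsets of $P$, each of diameter $O(t/\delta)$ and of total size $O(n^{1+\delta})$, such that for every $p\in P$ one of them contains $\{p'\in P:\|p'-p\|\le t\}$.*

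**The main theorem.**

**Theorem 3.3.** *Fix $C\ge3$, $\varepsilon\in(0,1/2]$, $\eta\in(0,1/4]$ and $\delta\in(0,1)$. Let $\rho_q\in[0,1]$ and $\rho_u\ge0$ satisfy (2), and let $s=\lfloor(72C/\eta)^2\rfloor+1$. From $P$ alone one can build, in expected polynomial time, an index of expected size $O(mn^{1+\rho_u+\delta}\log(2\Delta))$. For every query, model and oracle, the following hold together with probability at least $0.9$:*

1. *Algorithm 1 returns a $(1+\varepsilon)(1+\eta)^4$-approximate nearest neighbor under $D$.*
2. *It makes $O(\kappa_\eta^{\,s})$ calls, in $O(\kappa_\eta)$ rounds.*
3. *It runs in time $O(mn^{\rho_q+\delta}\kappa_\eta^{O(1)})$.*

To obtain Theorem 1.1, decrease $\varepsilon,\rho_q,\rho_u$ slightly, take $\eta$ and $\delta$ small, and apply Lemma 3.8.

Throughout, put
$$\Gamma=\sqrt{C^2-1},\qquad \alpha=\frac{\varepsilon}{\sqrt{\Gamma^2+\varepsilon^2}}.$$
Then (2) is equivalent to
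$$\sqrt{\rho_q}+\alpha\sqrt{\rho_u}\ge\sqrt{1-\alpha^2}.\tag{3}$$

We first describe what the hashing tree finds.

**Definition 3.4** (Stand-in). Fix $q,a_1,\dots,a_k\in\mathbb R^m$. A point $p$ is a *$\gamma$-stand-in* for $p^*$ if there is a center $o$ with
$$\|p^*-o\|\le1,\qquad\|p-o\|\le\|p^*-o\|+\gamma,$$
such that, for every $j$, the orthogonal projection $\Pi_j$ onto $\mathrm{span}\{a_j,o-q\}$ satisfies
$$\|\Pi_j(p-o)\|\le\gamma,\qquad\|\Pi_j(p^*-o)\|\le\alpha\|p^*-o\|.$$

**Lemma 3.5.** *Fix $\gamma,\delta\in(0,1)$ and assume (3). Any set $S$ of at most $n$ points in a unit ball can be preprocessed, in expected polynomial time, into a tree of expected size $O(m|S|n^{\rho_u+\delta})$. Given $q,a_1,\dots,a_k$, the tree outputs a list of points of $S$ in expected time $O(mk^{O(1)}n^{\rho_q+\delta})$. For each fixed $p^*\in S$, the list contains a $\gamma$-stand-in for $p^*$ with probability at least $1/2$.*

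The proof is in Appendix B. The next lemma explains the value of $\alpha$.

**Lemma 3.6.** *Let $H=\{(a_j,b_j)\}_{j\le k}$ be a set of cuts containing $h_0$. If $p$ is a $\gamma$-stand-in for $p^*$, then $D_H(p)\le(1+\varepsilon)D_H(p^*)+2C\gamma$.*

*Proof.* Fix $h=(a,b)\in H$ and let $V=\mathrm{span}\{a,o-q\}$. Write $p^*-o=w+v$ with $w\in V$ and $v\perp V$. Then $p^*-q=z+v$, where $z=o-q+w\in V$. The last condition of Definition 3.4 says that $\|w\|\le\theta\|v\|$, where $\theta=\varepsilon/\Gamma\le0.18$.

Decomposing $p-o$ along $V$ and using the two conditions on $p$ gives $h(\hat p)\le I+2C\gamma$, where
$$I=\langle a,z-w\rangle+b\sqrt{\|z-w\|^2+\|w\|^2+\|v\|^2}.$$
It suffices to prove $I\le(1+\varepsilon)\max\{\|p^*-q\|,h(\hat p^*)\}$. If $p^*=q$, then $z=v=w=0$ and $I=0$. Otherwise scale so that $\|p^*-q\|=1$, and put
$$\zeta=\|z\|,\qquad\nu=\|v\|=\sqrt{1-\zeta^2},\qquad\mu=h(\hat p^*)=\langle a,z\rangle+b,\qquad\psi=\zeta+\theta\nu.$$
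The square root in $I$ is at most $1+\zeta\|w\|+\|w\|^2$. Since $\|a\|\le C-b$, we get
$$I\le\mu+\theta E,\qquad E=\nu\,(C-b+b\psi).$$
We claim that $E\le\Gamma+\max\{1-\mu,0\}$. This gives $I\le\max\{\mu,1\}+\varepsilon$, which finishes the proof. There are three cases.

- If $\psi>1$, then $E\le C\nu\psi\le C(1/2+\theta)\le\Gamma$, because $\Gamma\ge0.94C$.
- If $\psi\le1$ and $\zeta\ge1/C$, then $E\le C\nu\le\Gamma$.
- If $\zeta<1/C$, let $t=1-C\zeta>0$. Then $C\nu\le\sqrt{\Gamma^2+2t}\le\Gamma+0.36t$. Also $\nu\ge0.94$ and $\psi\le0.52$, so $\nu(1-\psi)\ge0.36$. Hence $E\le\Gamma+0.36(t-b)$. Finally, $\mu\le C\zeta+b$ gives $t-b\le1-\mu$. ∎

These lemmas give the index for known cuts.

**Claim.** *There is a data structure of expected size $O(mn^{1+\rho_u+\delta}\log(2\Delta))$ with the following property. Given $q$ and a set $H\ni h_0$ of $k$ cuts, it runs in expected time $O(mk^{O(1)}n^{\rho_q+\delta})$. With probability at least $1-1/(100n)$, it returns a point $p$ with*
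$$D_H(p)\le(1+\varepsilon)(1+\eta)\min_P D_H.\tag{4}$$

*Proof.* Apply Theorems 3.1 and 3.2 and Lemma 3.5 with $\delta/3$. Build the family of Theorem 3.2 for every power of two $t$ between the smallest distance in $P$ and twice the diameter. For each of its sets, build $O(\log n)$ independent trees, after scaling the set into a unit ball. This fits in the space bound.

Let $p^*$ minimize $D_H$. Find a $c_0$-approximate Euclidean nearest neighbor $p_0$, and put $r_0=\|p_0-q\|$. Since $\|p-q\|\le D_H(p)\le C\|p-q\|$ for all $p$,
$$r_0/c_0\le D_H(p^*)\le Cr_0,\qquad\|p^*-p_0\|\le(C+1)r_0.$$
If $(C+1)r_0$ is below the smallest distance in $P$, then $p^*=p_0$ and we return it. Otherwise let $t$ be the least power of two that is at least $\min\{(C+1)r_0,\mathrm{diam}\,P\}$. The set assigned to $p_0$ at this scale contains $p^*$ and has radius $R=O(D_H(p^*))$.

Search its trees, and return the listed point with the least $D_H$. With probability $1-1/(200n)$ some list contains a stand-in for $p^*$. By Lemma 3.6, the returned value is then at most $(1+\varepsilon)D_H(p^*)+2C\gamma R$. A small enough constant $\gamma$ gives (4). ∎

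We now show why calls at averages make progress.

**Lemma 3.7.** *Let $x_1,\dots,x_N\in\mathbb R^{m+1}$ have norm at most $R$. Let $\omega>0$, and let $s>(6CR/\omega)^2$ be an integer. Suppose $H_t$ contains the oracle's answer at every average of $s$ of the points $x_1,\dots,x_{t-1}$, with repetitions allowed. If some $h\in\mathcal H$ satisfies*
$$h(x_t)\ge h'(x_t)+\omega\qquad\text{for all }t\le N\text{ and all }h'\in H_t,$$
*then $N<2^s$.*

*Proof.* Suppose not, and keep the first $2^s$ points. Pick an index uniformly at random. For $0\le i\le s$, let $M_i$ be the mean of the dyadic block of length $2^{s-i}$ that contains it. This is a martingale, so
$$\sum_{i=1}^s\mathbb E\|M_i-M_{i-1}\|^2\le R^2.$$
Each increment has length half the distance between the means of the two halves of a block. Hence some block has left and right halves whose means $\mu_L,\mu_R$ are within $2R/\sqrt s$ of each other.

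The average of $s$ independent uniform points of the left half has mean squared distance at most $R^2/s$ from $\mu_L$. So some such average $\bar x$ satisfies $\|\bar x-\mu_R\|\le3R/\sqrt s$.

Let $h'$ be the oracle's answer at $\bar x$. Since it is a maximizer, $(h-h')(\bar x)\le0$. On the other hand, $h'\in H_t$ for every $t$ in the right half, so $(h-h')(\mu_R)\ge\omega$ by linearity. The function $h-h'$ is $2C$-Lipschitz. Therefore $\omega\le6CR/\sqrt s$, a contradiction. ∎

*Proof of Theorem 3.3.* Store $\lceil n^{\delta/2}\rceil$ independent copies of the structure in the Claim, built with $\delta/2$. Round $t$ of Algorithm 1 uses copy $t$, which is independent of the current set of cuts $H_t$. If the copies run out, later rounds minimize $D_{H_t}$ by a scan, which needs no calls. With probability at least $0.99$, (4) holds in every round. Assume this, and let $r^*=\min_PD(q,\cdot)$.

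*Accuracy.* Since $H_t\subseteq\mathcal H$,
$$\|p_t-q\|\le D_{H_t}(p_t)\le(1+\varepsilon)(1+\eta)r^*\le2r^*.\tag{5}$$
The algorithm stops when $D(q,p_t)\le(1+\eta)^3D_{H_t}(p_t)$, which gives item 1. If $r^*=0$, it stops in the first round, so assume $r^*>0$.

*Calls.* The points of the rounds that do not stop are distinct, because $D_H(p_t)=D(q,p_t)$ after round $t$. By (5), they satisfy $\|\hat p_t\|\le3r^*$ and $r^*\le D(q,p_t)\le2Cr^*$. Split them into $O(\eta^{-1}\log C)$ groups, so that $D(q,\cdot)$ varies by a factor of at most $1+\eta$ in each.

Fix a group $S$, with minimum distance $r\ge r^*$. Every $p_t\in S$ failed the stopping test, so $D_{H_t}(p_t)<r/(1+\eta)^2$. By Definition 2.3, one cut $h\in\mathcal H$ has $h(\hat p_t)\ge r/(1+\eta)$ for at least $|S|/\kappa_\eta$ of these points. For each of them,
$$h(\hat p_t)\ge D_{H_t}(p_t)+\eta r^*/4.$$
Apply Lemma 3.7 to this subsequence, with $R=3r^*$ and $\omega=\eta r^*/4$. It gives $|S|<2^s\kappa_\eta$. So there are at most $N_0=O(\kappa_\eta)$ rounds, and at most $N_0^s+N_0$ calls.

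*Time.* In the first $N_0$ rounds we have $|H_t|\le N_0^s+1$, whether or not (4) holds. A scan occurs among them only if $n\le N_0^{2/\delta}$. These rounds therefore take expected time $O(mn^{\rho_q+\delta}N_0^{O(1)})$. Markov's inequality gives item 3 with failure probability $0.05$. ∎

### 3.2 The certificate number

We first compare $\kappa_\eta$ with the benchmark.

**Lemma 3.8.** $\kappa_\eta\le3\,\mathrm{OPT}_\eta+5$.

*Proof.* Fix $S$ and an $\eta$-valid algorithm that makes $Q$ calls in expectation. Let it make one more call, at $\hat p'$, where $p'$ is its output. Let $H$ consist of $h_0$, the answers received, and their mirrors, so that $\mathbb E|H|\le2Q+3$. Put $r=\min_SD(q,\cdot)$ and $\tau=r/(1+\eta)$. We claim that
$$\Pr[D_H(p)\ge\tau]\ge2/3\qquad\text{for every }p\in S.\tag{6}$$

If (6) fails for $p$, there is $\tau'<\tau$ such that the event $D_H(p)\le\tau'$ has probability above $1/3$. Let $\mathcal H'$ be the set of cuts $h\in\mathcal H$ such that both $h$ and its mirror are at most $\tau'$ at $\hat p$. On this event $H\subseteq\mathcal H'$. In particular $h_0\in\mathcal H'$, so $\mathcal H'$ is a model.

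Give $\mathcal H'$ an oracle that copies the original answer whenever that answer lies in $\mathcal H'$. On the event above, the runs on the two oracles coincide. Because of the extra call,
$$D_{\mathcal H'}(p')=D(q,p')\ge r>(1+\eta)\tau'\ge(1+\eta)D_{\mathcal H'}(p).$$
So the algorithm errs on $\mathcal H'$ with probability above $1/3$. This proves (6).

Let $M$ be the largest number of points of $S$ at which one cut of $\mathcal H$ reaches $\tau$. Summing (6) over $S$ gives $M(2Q+3)\ge2|S|/3$. Hence $M\ge|S|/(3Q+5)$. ∎

The certificate number is small if either the data or the model is simple.

**Lemma 3.9.** *Let $C\ge3$ and $\eta\le1$.*

1. *If $P$ has doubling dimension $\lambda_d$, then $\kappa_\eta\le1+(C/\eta)^{O(\lambda_d)}$.*
2. *If $\{a:(a,b)\in\mathcal H\}$ is covered by $M$ balls of radius $\eta/8$, then $\kappa_\eta=O(MC/\eta)$.*

*Proof.* Fix $S$, with minimum distance $r$. By the pigeonhole principle, it suffices to find the stated number of cuts whose maximum is at least $(1-\eta/2)r$ on all of $S$.

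For item 1, the cut $h_0$ handles the points with $\|p-q\|\ge r$. The other points split into $(C/\eta)^{O(\lambda_d)}$ sets of diameter at most $\eta r/(2C)$. Take the oracle's answer at one point of each set. This suffices because $p\mapsto h(\hat p)$ is $C$-Lipschitz.

For item 2, group the cuts by a ball containing $a$ and by an interval of length $\eta/4$ containing $b$. Keep one cut per group. Replacing a cut by its representative changes $h(\hat p)$ by at most $(\eta/2)\|p-q\|\le(\eta/2)D(q,p)$. ∎

For the corrections in Section 1, item 2 gives $\kappa_\eta\le(C/\eta)^{O(k)}$ if $N$ has rank $k\ge1$. It gives $\kappa_\eta=O(kC^2/\eta^2)$ if $N$ is a maximum of $k$ linear forms.

## 4 Lower bounds

### 4.1 The space–time trade-off

A *list-of-points* data structure [3] chooses sets $A_i$ independently of the data and stores the lists $P\cap A_i$. Each query determines a set of lists to scan. The space is the number of lists plus their total length, and the time is the same quantity for the scanned lists. Here we let the choice of lists depend on $q$ and on the whole model.

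In the *random instance* with correlation $\alpha'\in(0,1)$, the set $P$ consists of $n$ uniform points of $\{\pm m^{-1/2}\}^m$, with $m=\omega(\log n)$. The query $u$ is obtained from a random $p^*\in P$ by flipping each sign independently with probability $(1-\alpha')/2$. Consider a list-of-points structure that finds $p^*$ with probability $2/3$, using space $n^{1+\rho_u+o(1)}$ and time $n^{\rho_q+o(1)}$. It must satisfy (3) with $\alpha'$ in place of $\alpha$ ([2, Theorem 1.5], see also [3]).

**Theorem 4.1.** *Let $C>1$ and $\varepsilon>0$. Suppose a list-of-points structure finds $(1+\varepsilon)$-approximate nearest neighbors with probability $0.9$ for all models with three cuts, in dimension $\omega(\log n)$. If it uses space $n^{1+\rho_u+o(1)}$ and time $n^{\rho_q+o(1)}$, then (2) holds.*

*Proof.* Take a random instance with $\alpha'>\alpha$. Put $\ell=\sqrt{1-\alpha'^2}/\Gamma$, and use
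$$q=(\alpha'+\ell)u,\qquad\mathcal H=\{h_0,(Cu,0),(-Cu,0)\}.$$
With high probability, $\langle u,p^*\rangle=\alpha'+o(1)$, and $\langle u,p\rangle=o(1)$ for all other $p$. Then
$$\|p^*-q\|^2=1-\alpha'^2+\ell^2+o(1)=C^2\ell^2+o(1).$$
So $D(q,p^*)=C\ell+o(1)$, while every other point has $D(q,p)\ge C(\alpha'+\ell)-o(1)$. Since $\alpha'/\ell>\varepsilon$, the only correct answer is $p^*$. Apply the cited bound and let $\alpha'$ decrease to $\alpha$. ∎

Our tree is data-dependent, like that of [3], and so lies outside this model. The reduction itself applies to any data structure: beating (2) would beat the trade-off of [3] on ordinary random instances.

### 4.2 The degree of the polynomial

**Theorem 4.2.** *Let $C=3$ and let $\varepsilon$ be small enough. Consider any algorithm that returns a $(1+\varepsilon)$-approximate nearest neighbor with probability $2/3$ for every model and oracle. For arbitrarily large $k$, there is an instance with $\mathrm{OPT}_\eta\le k$ for all $\eta$, on which the algorithm makes $k^{\Omega(1/\varepsilon)}$ calls in expectation.*

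*Proof.* We hide $k$ useful cuts behind decoys. The decoys are analyzed by a rectangle argument of the kind used for set disjointness [6].

*The instance.* Let $L=\lfloor1/(4\varepsilon)\rfloor$, let $M$ be large, and let $X=[L]^M$. For $x\in X$ put $\phi(x)=M^{-1/2}\sum_ie_{i,x_i}$, where $e_0$ and the $e_{i,j}$ are orthonormal. Take $q=0$ and $P=\{e_0+\phi(x):x\in X\}$. For nonempty $U\subseteq X$, let
$$a_U=2\bigl(e_0-\mathbb E_{u\in U}\phi(u)\bigr).$$
Then $\|a_U\|\le2\sqrt2<3$, and $\langle a_U,p\rangle\in[0,2]$ for all $p\in P$.

The decoy model $\mathcal H_0$ consists of $h_0$ and the cuts $(\pm a_U,0)$ with $|U|=\lceil e^{-M/32}|X|\rceil$. To form $\mathcal H$, add $(\pm a_{\{u_j\}},0)$ for $k=\lceil e^{3M/L}\rceil$ independent uniform strings $u_j$. Fix an oracle for $\mathcal H_0$. The oracle for $\mathcal H$ copies its answer whenever that answer is still a maximizer.

*The benchmark is small.* A string $x$ differs from $u_j$ in every position with probability at least $e^{-2M/L}$. So with probability $1-o(1)$, every $x$ has such a $u_j$. Call this outcome *good*. All points are then at distance exactly $2$ from $q$.

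The $k$ calls at $(a_{\{u_j\}},0)$ return the cuts $(a_{\{u_j\}},0)$, since these vectors have the largest possible norm. An algorithm can make these calls and return any point if the answers are as expected. Otherwise it evaluates all points. This algorithm is valid, so $\mathrm{OPT}_\eta\le k$.

*Decoys certify few points.* Let $U$ define a decoy, and let $\nu_i$ be the marginals of the uniform distribution on $U$. Their relative entropies from uniform sum to at most $M/32$. By Pinsker's inequality, their average total variation distance from uniform is at most $1/8$. So at most a quarter of the pairs $(i,j)$ are *light*, meaning $\nu_i(j)<1/(2L)$.

If $\langle a_U,e_0+\phi(x)\rangle\ge2/(1+\varepsilon)$, then $\frac1M\sum_i\nu_i(x_i)<1/(4L)$. At least half of the pairs $(i,x_i)$ must then be light. By Hoeffding's inequality, this holds for at most an $e^{-M/8}$ fraction of $x$. The cuts $h_0$ and $(-a_U,0)$ never reach $2/(1+\varepsilon)$.

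*Only decoys are seen.* Let $Q=\lfloor e^{M/32}/(100k)\rfloor$, and consider the first $Q$ calls of a run on $\mathcal H_0$. For a call $(y,t)$, order $X$ by $\langle a_{\{u\}},y\rangle$. The answer under $\mathcal H$ can differ only if some $u_j$ is among the first or the last $\lceil e^{-M/32}|X|\rceil$ strings. This has probability at most $4ke^{-M/32}$. So with probability at least $0.96$, the first $Q$ answers under $\mathcal H$ lie in $\mathcal H_0$.

It follows that these answers and their mirrors reach $2/(1+\varepsilon)$ at a uniform point of $P$ with probability at most $0.04+o(1)$. For a good outcome, (6) with $\eta=\varepsilon$ shows that the whole run, including the extra call, does so with probability at least $2/3$. Hence for some good outcome, the algorithm makes at least $Q$ calls with probability at least $1/2$. Finally, $Q=k^{\Omega(L)}$. ∎

### 4.3 The assumptions

We first show that the Euclidean proxy cannot be replaced by $\ell_1$. We use a theorem of Abboud, Rubinstein and Williams [1, Theorem 1.3]. Let $\mathcal F,\mathcal G$ be families of $N$ subsets of $[m]$, where $m=N^{o(1)}$ and all sets in $\mathcal G$ have size $k$. Under SETH, no algorithm with time $N^{2-\Omega(1)}$ distinguishes the following cases:

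- $G\subseteq F$ for some $F\in\mathcal F$ and $G\in\mathcal G$;
- $|F\cap G|\le k/2^{(\log N)^{1-o(1)}}$ for all pairs.

**Theorem 4.3.** *Assume randomized SETH, and fix $1\le c<C$ and $\delta>0$. No index with polynomial preprocessing time finds $c$-approximate nearest neighbors in time $m^{O(1)}n^{1-\delta}$ under all the explicitly given norms*
$$y\mapsto\max\{\|y\|_1,\ C|\langle a,y\rangle|\},\qquad a\in\{0,1\}^m.$$

These norms satisfy (1) with $d=\ell_1$, and each is a rank-one correction of the proxy.

*Proof.* We use the usual splitting argument [15]. Split $\mathcal G$ into blocks of size $n=N^\xi$ and index the indicator vectors of each block. For a small constant $\xi$, this takes time $N^{2-\Omega(1)}$.

For each $F\in\mathcal F$, query every block with $q=0$ and with $a$ the indicator of $[m]\setminus F$. Use $O(\log N)$ independent repetitions. In the first case, some answer has distance at most $ck$. In the second, all distances are at least $(1-o(1))Ck$. The queries take total time $N^{2-\xi\delta+o(1)}$, a contradiction. ∎

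Finally, we justify the oracle and the benchmark.

**Proposition 4.4.** *Let $C\ge3$.*

1. *An algorithm that only evaluates $D$ on pairs of points of $P\cup\{q\}$ needs $\Omega(n)$ evaluations for any factor below $C/2$, even for models with three cuts. Theorem 3.3 uses $O(1)$ calls on these models.*
2. *There is a family of instances on which any factor below $C$ requires $\Omega(n)$ calls in the worst case, although each instance has a valid algorithm for $S=P$ that makes no calls.*

*Proof.* In both parts $q=0$, and an index $i\in[n]$ is hidden uniformly at random.

For item 1, take $P=\{e_0+e_j:j\in[n]\}$ and the norm $\max\{\|y\|,C|y_0-y_i|/\sqrt2\}$. Point $i$ is at distance $\sqrt2$, and the others are at distance $C/\sqrt2$. An evaluation that does not involve point $i$ has a value that does not depend on $i$.

For item 2, take $P=\{e_j:j\in[n]\}$. The model consists of $h_0$ and the cuts $(\pm Ce_j,0)$ for $j\ne i$, with ties broken by a fixed order. The point $e_i$ is a nearest neighbor in every submodel, and it is the only correct answer in the model itself. A call has the same answer as in the model with all $n$ indices, unless that answer is $(\pm Ce_i,0)$.

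In both parts, each step tests at most two values of $i$. So $\Omega(n)$ steps are needed. ∎

## A Query algorithm

**Algorithm 1: Bi-metric-Search$(q)$**

1. Set $H\gets\{h_0\}$.
2. For $t=1,2,\dots$:
   1. Use the index to find a point $p_t$ satisfying (4).
   2. Call the oracle at $\hat p_t$ to learn $D(q,p_t)$.
   3. If $D(q,p_t)\le(1+\eta)^3D_H(p_t)$, return $p_t$.
   4. Add to $H$ the oracle's answer at every average of $s$ of the points $\hat p_1,\dots,\hat p_t$, with repetitions allowed. Reuse earlier answers.

## B Analysis of the hashing tree

### B.1 Preliminaries for the tree

We may assume that $n$ exceeds a large constant, since otherwise we can list all points. Set the constants
$$Z=\sqrt{1+\rho_u},\qquad Y=\sqrt{1+\rho_u-\rho_q},\qquad\xi=\frac{\delta}{26Z^2},\qquad\beta=\min\Bigl\{\frac\gamma2,\frac{\xi}{8Z}\Bigr\},$$
$$\sigma=\beta^4/2,\qquad J=\lfloor\sigma^{-2}\rfloor,\qquad K=\lceil2(J+Z^2+1)/\delta\rceil.$$
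The parameters that grow with $n$ are
$$W=\lceil n^{1/K}\rceil,\qquad n_\ell=W^{K-\ell},\qquad\Lambda=\sqrt{2\ln W},\qquad T=\lceil W^{(1+3\xi)^2Z^2}\rceil.$$

A node at level $\ell$ holds a center $o$ and a nonempty set of at most $n_\ell$ points. The root has level $0$, and its center is that of the unit ball. At a node, we write $\bar p=(p-o)/\|p-o\|$.

**Algorithm 2: Build$(S,o,\ell)$**

1. If $\ell=K$, store the single point of $S$ and stop.
2. While there is $p_0\in S$ for which $S'=\{p\in S:\langle p_0-o,p-o\rangle\ge\sigma\}$ has at least $\sigma n_{\ell+1}/2$ points, remove $S'$ from $S$ and create the *cluster child* Build$(S',o+\sigma(p_0-o),\ell)$.
3. Split the remaining points into *shells*, according to which of $[0,\beta],(\beta,2\beta],\dots$ contains $\|p-o\|$.
4. Split each shell $\Sigma$ into $\lceil|\Sigma|/n_{\ell+1}\rceil$ sets $S'$ of size at most $n_{\ell+1}$. For each, create the *chunk child* Build$(S',o,\ell+1)$.
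5. For each shell $\Sigma$ other than the one for $[0,\beta]$, draw $T$ independent standard Gaussian vectors $g$. Let $\Sigma_g=\{p\in\Sigma:\langle g,\bar p\rangle\ge(1+\xi)\Lambda\}$. If $1\le|\Sigma_g|\le n_{\ell+1}$, create the *filter child* Build$(\Sigma_g,o,\ell+1)$.

**Algorithm 3: Search**, at a node with center $o$ and level $\ell$, given $q,a_1,\dots,a_k$

1. If $\ell=K$, output the stored point and stop.
2. Visit every cluster child.
3. Output one uniformly random point of each nonempty shell.
4. Visit the chunk children of every shell with at most $20kn_{\ell+1}$ points.
5. Visit every filter child whose vector $g$ has $\|\Pi_jg\|\ge(Y-\xi)\Lambda$ for some $j$. Here $\Pi_j$ projects onto $\mathrm{span}\{a_j,o-q\}$.

**Lemma B.1.** *At every node, all points are within distance $1$ of $o$. Every path from the root has at most $J$ cluster steps. After step 2 of Algorithm 2, for every unit vector $e$, fewer than $n_{\ell+1}/2$ remaining points satisfy $\langle e,p-o\rangle\ge\beta^2$.*

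*Proof.* By induction $\|p_0-o\|\le1$. So every point $p$ of a cluster child satisfies
$$\|p-o-\sigma(p_0-o)\|^2\le\|p-o\|^2-2\sigma^2+\sigma^2.$$
This proves the first two statements.

Suppose that $M\ge n_{\ell+1}/2$ remaining points have $\langle e,p-o\rangle\ge\beta^2$. The mean of their vectors $p-o$ has norm at least $\beta^2$. So the average inner product over all ordered pairs of these vectors is at least $\beta^4=2\sigma$. Each inner product is at most $1$. Hence some $p_0-o$ has inner product at least $\sigma$ with at least $\sigma M$ of them. Step 2 would then not have ended. ∎

**Lemma B.2.** *Suppose $p^*$ lies in a shell, $\|p^*-o\|>\beta$, and $\|\Pi_j\bar p^*\|>\alpha$ for some $j$. With probability $1-o(1)$ over the Gaussians of that shell, Algorithm 3 visits a filter child containing $p^*$.*

*Proof.* Let $v=\bar p^*$ and $u=\Pi_jv/\|\Pi_jv\|$. The angle between them is at most $\varphi=\arccos\alpha$. Put $\varphi_u=\arccos(1/Z)$ and $\varphi_q=\arccos(Y/Z)$. By (3),
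$$\sin(\varphi-\varphi_u)=\frac{\sqrt{1-\alpha^2}-\alpha\sqrt{\rho_u}}Z\le\frac{\sqrt{\rho_q}}Z=\sin\varphi_q.$$
Thus $\varphi\le\varphi_u+\varphi_q$. So the arc from $v$ to $u$ contains a unit vector $e$ with $\langle e,v\rangle\ge1/Z$ and $\langle e,u\rangle\ge Y/Z$.

Write $g=\chi e+g'$ with $g'\perp e$, so that $\chi$ and $g'$ are independent. The event
$$(1+2\xi)Z\Lambda\le\chi\le(1+2\xi)Z\Lambda+1$$
has probability at least $W^{-(1+2\xi)^2Z^2-o(1)}$. Condition on it.

With probability $1-o(1)$, both $\langle g',v\rangle$ and $\langle g',u\rangle$ are at least $-\xi\Lambda$. Then $p^*\in\Sigma_g$, and $\|\Pi_jg\|\ge\langle g,u\rangle\ge(Y-\xi)\Lambda$.

It remains to bound $|\Sigma_g|$. By Lemma B.1, all but fewer than $n_{\ell+1}/2$ points of the shell have $\langle e,\bar p\rangle<\beta$. For such a point,
$$\chi\langle e,\bar p\rangle\le3Z\Lambda\beta\le\xi\Lambda/2.$$
So it enters $\Sigma_g$ only if $\langle g',\bar p\rangle\ge(1+\xi/2)\Lambda$, which has probability at most $W^{-1-\xi}$. The expected number of such points in $\Sigma_g$ is at most $n_{\ell+1}W^{-\xi}$. By Markov's inequality, $|\Sigma_g|\le n_{\ell+1}$ with probability $1-o(1)$.

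Each Gaussian therefore succeeds with probability at least $W^{-(1+2\xi)^2Z^2-o(1)}$. By the choice of $T$, some Gaussian succeeds with probability $1-o(1)$. ∎

### B.2 Proof of Lemma 3.5

*Correctness.* Follow $p^*$ from the root through visited nodes. At a leaf, $p^*$ itself is output, and it is a stand-in with center $p^*$. If $p^*$ lies in a cluster child, continue there. Otherwise it lies in a shell $\Sigma$. Let $p$ be the point sampled from $\Sigma$, and take the first case that applies.

1. If $\|p^*-o\|\le\beta$, then $\|p-p^*\|\le2\beta\le\gamma$. So $p$ is a stand-in with center $p^*$.
2. If $|\Sigma|\le20kn_{\ell+1}$, continue in the chunk child containing $p^*$.
3. If $\|\Pi_j\bar p^*\|>\alpha$ for some $j$, continue in the first filter child provided by Lemma B.2.
4. Otherwise, apply Lemma B.1 to both signs of an orthonormal basis of the range of each $\Pi_j$. These are at most $4k$ vectors. All but $2kn_{\ell+1}$ points of $\Sigma$ therefore satisfy $\|\Pi_j(p-o)\|\le\sqrt2\beta^2\le\gamma$ for every $j$. All points of $\Sigma$ satisfy $\|p-o\|\le\|p^*-o\|+\beta$. So with probability at least $0.9$, the sample is a stand-in with center $o$.

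Each node uses fresh randomness. Case 3 occurs at most $K$ times, and case 4 occurs at most once. The total failure probability is at most $0.1+o(1)\le1/2$.

*Query time.* Since $\xi\le1/2$, we have $T\le2W^{Z^2+11\xi Z^2}$. A projection $\Pi$ of rank at most two satisfies $\Pr[\|\Pi g\|\ge t]\le e^{-t^2/2}$ for $t\ge0$. So a Gaussian passes the test in step 5 of Algorithm 3 with probability at most $kW^{-Y^2+2\xi Z^2}$. This also holds when $Y<\xi$, because the bound is then at least $1$.

The expected number of filter children visited per shell is thus at most $2kW^{\rho_q+\delta/2}$. A node has $O(1)$ shells, so in expectation the search visits $O(kW^{\rho_q+\delta/2})$ of its chunk and filter children. The node also has at most $2W/\sigma$ cluster children.

A path has at most $K$ chunk or filter steps and at most $J$ cluster steps, which can be ordered in $O(1)$ ways. Since $W^K=O(n)$, the expected number of visited nodes is $O(W^Jk^Kn^{\rho_q+\delta/2})$. Each costs $O(Tkm)$ time. The choice of $K$ gives $W^JT=O(n^{\delta/2})$, so the total is $O(mk^{K+1}n^{\rho_q+\delta})$.

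*Space.* In expectation, a point of a shell enters at most $1+T/W\le3W^{\rho_u+\delta/2}$ children. Within one level, each copy of a point passes through at most $J+1$ nodes. So the sets at all nodes have expected total size $O(|S|n^{\rho_u+\delta/2})$, which also bounds the expected number of nodes. Each node stores $O(Tm)=O(mn^{\delta/2})$ further words. This gives the space bound. The work at each node is polynomial, so the expected construction time is polynomial. ∎
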